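\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bbox}{\hfill$\Box$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\bm 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\title{The Complexity of Sample Variance Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample variance penalization (SVP, \citealp{maurer}) minimizes the mean of $n$ losses plus $\sqrt{\rho/n}$ times their standard deviation. The objective is nonconvex even when the losses are convex, and its proposers left open how to minimize it efficiently. This article answers the question for linear predictors by treating SVP as a robust problem with signed weights. We give a global algorithm with approximation ratio $1+\varepsilon\rho/n$ whose running time is $(2/\varepsilon)^{O(\rho)}$ times a polynomial. Under the Exponential Time Hypothesis, the exponent $O(\rho)$ is optimal. Under the same hypothesis, for $(\log n)^{1+\gamma}\le\rho\le O(n)$ with any $\gamma>0$, the best ratio available in polynomial time is $(1+\sqrt{1+\rho/n})/2$, and the $\chi^2$ robust relaxation attains it.
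\end{abstract}

\section{Introduction}

Empirical Bernstein inequalities bound the risk of a predictor by its average training loss, plus a multiple of the standard deviation of that loss, plus a lower-order term. \citet{maurer} proposed to learn by minimizing this bound. Their method, sample variance penalization (SVP), has excess risk of order $1/n$ on some problems where empirical risk minimization (ERM) has excess risk of order $1/\sqrt n$.

The difficulty is computational. The standard deviation of convex functions need not be convex, so SVP turns least squares or logistic regression into a problem that can have many local minima. \citet{maurer} close their paper with this problem: ``Perhaps the most pressing issue is to find an efficient implementation of the method, to deal with the fact that sample variance penalization is non-convex in many situations when empirical risk minimization is convex.''

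The standard response is to change the objective. \citet{duchi} describe SVP as computationally intractable and replace it with distributionally robust optimization (DRO) over a $\chi^2$ ball of radius $\rho/n$. The replacement is convex, has similar statistical guarantees, and differs from SVP by $O(\rho/n)$ for bounded losses. Their work leaves open whether SVP itself can be solved, and whether any efficient method approximates it better than DRO does.

Our starting point comes from domain generalization. \citet{krueger} allow negative weights on the training domains. In their work on Risk Variance Penalization (RVP), \citet{xie} point out that a $\chi^2$ ball of such signed weights represents the mean plus standard deviation exactly, and that the radius of the ball controls how negative the weights can be. They use this to interpret a regularizer. We use it to locate the nonconvexity of SVP, all of which comes from the negative weights.

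We show that two features of these weights determine the complexity of SVP. The first is their total mass $\nu$. DRO approximates SVP within the factor $1+\nu$, and for large $\rho$ no polynomial-time algorithm can remove a constant fraction of this gap. The second is their number, which is less than $\rho$ whatever the sample size. This leads to a global algorithm whose cost is exponential only in $\rho$. In particular, for a fixed $\rho$, which corresponds to a fixed pointwise confidence level, SVP has a fully polynomial approximation scheme in every dimension. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Radius & Achieved in polynomial time & Lower bound\\
\hline
fixed $\rho>\frac n{n-1}$ & $1+\varepsilon$, in time $(2/\varepsilon)^{O(\rho)}\poly$ & exact solution is NP-hard;\\
 & & exponent $\Omega(\rho)$ for $\rho\ge4$ (ETH)\\
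\hline
$\rho=O(\log n)$ & $1+\xi\bar\nu$ & \\
\hline
$\rho\ge(\log n)^{1+\gamma}$ & $1+\bar\nu$ & no $1+(1-\xi)\bar\nu$ (ETH)\\
\hline
$\rho\ge n^{\gamma}$ & $1+\bar\nu$ & no $1+(1-\xi)\bar\nu$ ($\mathrm P\ne\mathrm{NP}$)\\
\hline
\end{tabular}
\caption{Approximation ratios for SVP with linear predictors and $1\le\rho\le n$. Here $\bar\nu=(\sqrt{1+\rho/n}-1)/2$, and $\xi,\gamma\in(0,1)$ are arbitrary constants. For $\rho\le n/(n-1)$ the problem is convex.}
\label{tab}
\end{table}

\section{Related Works}

{\bf Variance regularization}
\citet[Theorem 1]{duchi} prove that, in our normalization, the DRO and SVP objectives differ by at most $M\rho/n$ for losses in $[0,M]$. They also show that the two agree at predictors whose losses have enough variance. \citet{bennouna} prove a statistical optimality property of SVP and show that it is convex when the penalty is small enough. These results on exactness leave out the predictors with nearly constant loss, which are the ones SVP is designed to favor. Deleting negative weights to obtain a monotone criterion is also the idea behind monotone mean-variance preferences \citep{maccheroni}.

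\medskip\noindent
{\bf Negative weights}
\citet{ahmed} proves that mean-variance stochastic programs are NP-hard. \citet{rosenfeld} prove NP-hardness for an online game with the signed weights of \citet{krueger}. Neither work determines an approximation threshold or the dependence on the size of the penalty. \citet{wang} optimize a signed-weight objective globally in a linear causal model with additive interventions. Our algorithm makes no assumption on how the data are generated.

\medskip\noindent
{\bf Nonconvex optimization}
Quadratic programs with a fixed number of negative eigenvalues have approximation schemes \citep{vavasis}, although one negative eigenvalue makes exact solution NP-hard \citep{pardalos}. These schemes search a known low-dimensional subspace. SVP offers no such subspace, because the samples with negative weight change with the predictor. We borrow three techniques. Our progress argument resembles the core-set argument of \citet{badoiu}. Encoding a two-prover game by a polytope of strategies goes back to \citet{feige} and \citet{bellare}. Testing many bits with a single square follows \citet{pardalos} and \citet{matsui}.

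\section{Preliminaries}

Consider $n\ge2$ samples and a parameter $\theta$ in a nonempty compact convex set $\Theta\subset\R^d$. The loss of sample $i$ is
\[
r_i(\theta)=\phi_i(z_i(\theta)),\qquad z_i(\theta)=a_i^\top\theta+b_i,
\]
where $\phi_i:\R\to[0,\infty)$ is convex. This covers the squared, absolute, hinge and logistic losses. For $r\in\R^n$, write $\bar r=\one^\top r/n$ and $s_n(r)=\|r-\bar r\one\|/\sqrt n$, where $\|\cdot\|$ is the Euclidean norm. The coordinatewise positive and negative parts are $r_+,r_-\ge0$. The SVP problem is
\begin{equation}\label{svp}
\OPT=\inf_{\theta\in\Theta}F(r(\theta)),\qquad F(r)=\bar r+\lambda s_n(r),\qquad \lambda=\sqrt{\rho/n}.
\end{equation}
The tuning parameter of \citet{maurer} equals $\sqrt{\rho(n-1)/n}$.

By the Cauchy--Schwarz inequality,
\begin{equation}\label{quasi}
F(r)=\max_{q\in\cQ_\rho}q^\top r,\qquad
\cQ_\rho=\{q\in\R^n:\ \one^\top q=1,\ \|nq-\one\|^2\le\rho\}.
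\end{equation}
This is the quasi DRO representation of \citet{xie}. Adding the constraint $q\ge0$ gives the objective of \citet{duchi}.

For statements about running time, $\Theta$ is a rational polytope given by inequalities, unless we say otherwise, and the data are rational. Each $\phi_i$ can be evaluated to any precision in polynomial time, and it has a Lipschitz constant on $z_i(\Theta)$ with polynomially many bits. The convex programs below can then be solved to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$ \citep{gls}. When we speak of approximation ratios we ignore an exponentially small additive error. All algorithms are deterministic.

The Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, 3SAT with $N$ variables cannot be solved in time $O(2^{c_0N})$. It implies that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ \citep{ipz}.

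\section{Sample Variance Penalization with Signed Weights}

In this section, we first measure the cost of deleting the negative weights. We then give an algorithm that keeps them, and finally show that both results are tight. All proofs are in the Appendix.

\subsection{Connect SVP to DRO}

The first result holds for any symmetric set of weights. Let $\cQ\subset\{q:\one^\top q=1\}$ be nonempty, compact, convex and invariant under permutations of the coordinates. Define
\[
F_\cQ(r)=\max_{q\in\cQ}q^\top r,\qquad
D_\cQ(r)=\max_{q\in\cQ,\ q\ge0}q^\top r,\qquad
\nu(\cQ)=\max_{q\in\cQ}\one^\top q_-.
\]
If the $r_i$ are convex, then so is $\theta\mapsto D_\cQ(r(\theta))$.

\begin{proposition}\label{p1}
For every $r\ge0$,
\[
D_\cQ(r)\le F_\cQ(r)\le(1+\nu(\cQ))\,D_\cQ(r).
\]
Hence a minimizer of $D_\cQ(r(\theta))$ minimizes $F_\cQ(r(\theta))$ within the factor $1+\nu(\cQ)$. For the ball in \eqref{quasi},
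\[
\nu(\cQ_\rho)=\max_{k=0,\dots,n}\frac{\lambda\sqrt{k(n-k)}-k}{n}
\ \le\ \bar\nu:=\frac{\sqrt{1+\lambda^2}-1}{2}\ \le\ \frac{\rho}{4n}.
\]
In particular, $\nu(\cQ_\rho)=0$ if and only if $\rho\le n/(n-1)$.
\end{proposition}

Thus the error of DRO is at most $\OPT\cdot\rho/(4n)$. This sharpens the bound $M\rho/n$ and needs no upper bound on the losses. It also shows that $\rho/n$ is the scale on which an algorithm for SVP should be judged.

\subsection{A global algorithm}

Each negative weight contributes more than $1$ to $\|nq-\one\|^2$, so fewer than $\rho$ weights are negative. Guessing which samples carry them would already cost about $n^\rho$. We avoid this cost by letting convex programs identify the samples on which to branch.

Fix a center $c$ and a scale $\tau>0$, and define
\begin{equation}\label{w}
w(\theta)=\one+\frac{r(\theta)-c\one}{\tau},\qquad \Phi_\tau(\theta)=\|w(\theta)_+\|^2 .
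\end{equation}
When $c=\bar r$ and $\tau=\|r-\bar r\one\|/\sqrt\rho$, the vector $w/n$ is the maximizer in \eqref{quasi}. For the right $c$ and $\tau$, SVP amounts to minimizing $\|w\|^2=\Phi_\tau+\|w_-\|^2$. The first term is convex in $\theta$, and we control the second by cuts.

Since $\phi_i$ is a convex function of one variable, the set $\{w_i\ge t\}$ is a union of two halfspaces. By the two \emph{$(i,t,\Delta)$-cuts} we mean sets $C^-=\{z_i\le u^-\}$ and $C^+=\{z_i\ge u^+\}$, with $u^\pm$ possibly infinite, such that
\begin{equation}\label{cut}
\{\theta\in\Theta:w_i(\theta)\ge t\}\ \subset\ \Theta\cap(C^-\cup C^+)\ \subset\ \{\theta\in\Theta:w_i(\theta)\ge t-\Delta\}.
\end{equation}
The slack $\Delta>0$ allows rational thresholds to be found by bisection.

\begin{algorithm}[t]
\caption{Branching on negative weights}\label{alg}
\begin{algorithmic}[1]
\STATE Divide all losses by $M$, and set $\eta=\varepsilon/10$.
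\FOR{each multiple $c$ of $\eta/n$ in $[0,1]$ and each multiple $\tau_0$ of $\eta$ in $(0,n+1]$}
\STATE Set $K=\Theta$ and $J=\min\{j\ge0:2^j\tau_0\ge1\}$.
\FOR{$\tau=2^J\tau_0,\ 2^{J-1}\tau_0,\ \dots,\ \tau_0$ (one \emph{phase} each)}
\STATE Set $A=\emptyset$ and $\delta=\min\{1/64,\eta/\tau\}$. Set $\Delta=\eta$ if $\tau=\tau_0$, and $\Delta=1/4$ otherwise.
\LOOP
\STATE Find $\theta\in K$ with $\Phi_\tau(\theta)\le\min_K\Phi_\tau+\delta$.
\STATE If $w_i(\theta)\ge0$ for all $i\notin A$, end the phase.
\STATE Take the first $i\notin A$ with $w_i(\theta)<0$, and add it to $A$.
\STATE Branch over integers $k\ge0$ and the two $(i,\frac12-k\Delta,\Delta)$-cuts $C$. Set $K\leftarrow K\cap C$.
\STATE Keep only branches where $K\ne\emptyset$, $|A|\le452\rho$, and the $k$'s of this phase sum to at most $2\rho/\Delta$.
\ENDLOOP
\ENDFOR
\STATE Record the final $\theta$ of each surviving branch.
\ENDFOR
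\STATE Return the recorded point with the smallest $F$, evaluated to accuracy $\eta\rho/(2n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t2}
Let $1\le\rho\le n$ and $0<\varepsilon\le1$, and let $M>0$ be any upper bound on $\OPT$. Algorithm~\ref{alg} returns $\hat\theta\in\Theta$ with
\[
F(r(\hat\theta))\le\OPT+\varepsilon M\frac{\rho}{n}.
\]
It solves at most $n^2(2/\varepsilon)^{O(\rho)}$ convex programs, each over $\Theta$ with $O(\rho\log(2/\varepsilon))$ additional linear constraints. Its running time is $(2/\varepsilon)^{O(\rho)}$ times a polynomial in the input length whose degree does not depend on $\rho$.
\end{theorem}

By Proposition~\ref{p1}, the value of $F$ at the DRO solution is a valid $M$ with $M\le\frac54\OPT$. After rescaling $\varepsilon$, we obtain the ratio $1+\varepsilon\rho/n$. For a fixed $\rho$, such as the normal-quantile choice $\rho=1.96^2$, this is a fully polynomial approximation scheme. For $\rho=O(\log n)$, the running time is polynomial for every fixed $\varepsilon$.

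The reason for the bound is that the branch containing an optimum makes only two kinds of cuts. Either the sample has small weight at the optimum, which holds for $O(\rho)$ samples, or the cut raises a convex lower bound on $n\,\OPT$ by $\Omega(\tau)$. Each phase leaves this lower bound within $O(\rho\tau)$ of $n\,\OPT$. The next phase, at half the scale, therefore needs only $O(\rho)$ cuts again.

\subsection{Matching lower bounds}

We next show that, when $\rho$ is slightly larger than $\log n$, the ratio in Proposition~\ref{p1} cannot be improved.

\begin{theorem}\label{t3}
Fix a nonconstant convex loss $\phi$ with $\inf\phi=0$, constants $\xi\in(0,1)$ and $\gamma,\Lambda>0$, and a polynomial-time computable rational sequence $\rho(n)\le\Lambda n$. Suppose that a polynomial-time algorithm finds $\theta\in\Theta$ with
\[
F(r(\theta))\le\big(1+(1-\xi)\bar\nu\big)\OPT
\]
on all instances with $\phi_i=\phi$ and $\rho=\rho(n)$.
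\begin{enumerate}
\item[(i)] If $\rho(n)\ge n^\gamma$ for all large $n$, then $\mathrm P=\mathrm{NP}$.
\item[(ii)] If $\rho(n)\ge(\log n)^{1+\gamma}$ for all large $n$, then ETH is false.
\end{enumerate}
If $\phi$ is monotone, as the hinge and logistic losses are, both statements also hold for the unconstrained problem $\Theta=\R^d$.
\end{theorem}

The threshold $1+\bar\nu$ is the same for all these losses. For example, the mean plus one standard deviation can be minimized within the factor $(1+\sqrt2)/2\approx1.207$, and every smaller constant factor is NP-hard. On the hard instances $\OPT$ lies between two positive constants, so the hardness does not come from values near zero.

For fixed $\rho$, the remaining question is the dependence on $\varepsilon$.

\begin{theorem}\label{t4}
Consider the squared loss, with $n$ and a rational $\rho$ fixed, on instances whose losses lie in $[0,2]$.
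\begin{enumerate}
\item[(i)] If $\rho>n/(n-1)$, then $\OPT$ cannot be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, unless $\mathrm P=\mathrm{NP}$.
\item[(ii)] Under ETH there is an absolute constant $c>0$ such that, whenever $4\le\rho\le n$, the guarantee of Theorem~\ref{t2} with $M=2$ cannot be achieved in time $(1/\varepsilon)^{c\rho}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

Thus exact SVP becomes NP-hard as soon as the ball $\cQ_\rho$ contains a negative weight, and the exponent in Theorem~\ref{t2} has the right order.

Finally, we return to domain generalization, where each $r_i$ is an average of losses over one domain. The set $\{w_i\ge t\}$ is then no longer a union of two halfspaces. The next result shows that Theorem~\ref{t2} does not extend to this case.

\begin{proposition}\label{p5}
Fix $n$, a set $\cQ$ as in Proposition~\ref{p1} with $\nu(\cQ)>0$, and $\xi\in(0,1)$. Let each $r_i$ be the mean squared error of a linear predictor on a finite data set. It is NP-hard to distinguish
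\[
\min_{\theta\in\Theta}F_\cQ(r(\theta))\le1
\qquad\text{from}\qquad
\min_{\theta\in\Theta}F_\cQ(r(\theta))\ge1+(1-\xi)\nu(\cQ).
\]
\end{proposition}

Hence $1+\nu(\cQ)$ is the optimal ratio at the domain level. For minimax risk extrapolation with weights $q_i\ge-\alpha$ \citep{krueger}, it equals $1+(n-1)\alpha$. For RVP with three domains and $\lambda=1.96/\sqrt3$, the setting used by \citet{xie}, it is about $1.200$.

\medskip\noindent
{\bf Discussions}
These results concern the computation of the SVP objective. They do not improve the statistical rates of \citet{duchi}. The constant in the exponent of Theorem~\ref{t2} is large, and we make no claim that Algorithm~\ref{alg} is practical as written. The unconstrained part of Theorem~\ref{t3} uses the offsets $b_i$ and some features of very large norm. Whether DRO can be improved in polynomial time is left undecided when $\rho$ grows faster than $\log n$ but is $(\log n)^{1+o(1)}$.

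\section{Conclusions}

This work determines when sample variance penalization can be solved efficiently for linear predictors. The number of negative weights governs the running time, and their total mass governs the approximation ratio. For $\rho=O(\log n)$, branching reduces the error bound of the convex relaxation by any constant factor in polynomial time. For $(\log n)^{1+\gamma}\le\rho\le O(n)$, the relaxation is optimal under ETH.

\section{Appendix}

\subsection{Proof of Proposition \ref{p1}}

Take $q\in\cQ$, and set $t=\one^\top q_+\in[1,1+\nu(\cQ)]$ and $q'=q_+/t$. Suppose that $q$ has $\ell$ positive entries. For $j\le\ell$, the sum of the $j$ largest entries of $q'$ is $1/t$ times that of $q$. For $j>\ell$, this sum equals $1$ for $q'$ and is at least $1$ for $q$, since the remaining entries of $q$ are nonpositive. Thus $q$ majorizes $q'$, so $q'$ is a convex combination of permutations of $q$ \citep{rado}. It follows that $q'\in\cQ$. For $r\ge0$,
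\[
q^\top r\le q_+^\top r=t\,q'^\top r\le(1+\nu(\cQ))D_\cQ(r).
\]
The inequality $D_\cQ\le F_\cQ$ is immediate.

For the ball, $\one^\top q_-=\max_S(-q^\top\one_S)$, where $\one_S$ is the indicator of $S\subset\{1,\dots,n\}$. By \eqref{quasi},
\[
\nu(\cQ_\rho)=\max_SF(-\one_S)=\max_kf(k/n),\qquad f(t):=\lambda\sqrt{t(1-t)}-t .
\]
Substituting $t=(1-\cos\psi)/2$ gives $f=(\lambda\sin\psi+\cos\psi-1)/2$. So the maximum of $f$ on $[0,1]$ is $\bar\nu\le\lambda^2/4$, and it is attained at
\begin{equation}\label{p}
p=\frac{\bar\nu}{1+2\bar\nu}<\frac12 .
\end{equation}
Since $f$ is concave and $f(0)=0$, we have $\nu(\cQ_\rho)>0$ exactly when $f(1/n)>0$, that is, when $\rho>n/(n-1)$.
\bbox

\subsection{Proof of Theorem \ref{t2}}

We may take $M=1$. Write
\[
G(\theta)=nF(r(\theta))=\one^\top r+\sqrt\rho\,\|r-\bar r\one\|.
\]
Let $\theta^*$ be a minimizer, and put $r^*=r(\theta^*)$ and $G^*=G(\theta^*)\le n$.

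\medskip\noindent
{\bf Two auxiliary objectives.}
For a given $c$, define
\begin{align*}
H_\tau(\theta)&=\one^\top r+\frac{\|r-c\one\|^2}{2\tau}+\frac{\rho\tau}2
=\frac\tau2\|w(\theta)\|^2+nc+\frac{(\rho-n)\tau}2,\\
H^+_\tau(\theta)&=\frac\tau2\Phi_\tau(\theta)+nc+\frac{(\rho-n)\tau}2
=H_\tau(\theta)-\frac\tau2\|w(\theta)_-\|^2 .
\end{align*}
The AM--GM inequality and $\|r-c\one\|\ge\|r-\bar r\one\|$ give
\begin{equation}\label{HG}
H_\tau(\theta)\ge G(\theta)\ge G^*\qquad\text{for all }\theta\in\Theta.
\end{equation}
Minimizing coordinate by coordinate shows that
\[
H^+_\tau(\theta)-\frac{\rho\tau}{2}=\min_{u\ge r(\theta)}\Big\{\one^\top u+\frac{\|u-c\one\|^2}{2\tau}\Big\}.
\]
The right side is nonincreasing in $\tau$. Hence
\begin{equation}\label{half}
H^+_{\tau/2}(\theta)\ge H^+_\tau(\theta)-\rho\tau/4 .
\end{equation}

\medskip\noindent
{\bf The correct grid point.}
Since $0\le\bar r^*\le1$, some grid value $c$ has $|c-\bar r^*|\le\eta/n$. Let $\tau_0$ be the least positive multiple of $\eta$ with $\|r^*-c\one\|^2\le\rho\tau_0^2$. Then
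\[
\tau_0\le\|r^*-\bar r^*\one\|/\sqrt\rho+2\eta\le n+1,
\]
so the algorithm tries the pair $(c,\tau_0)$. Fix this pair. For every $\tau\ge\tau_0$, the vector $w^*=w(\theta^*)$ satisfies
\begin{equation}\label{star}
\|w^*-\one\|^2\le\rho,\qquad H_\tau(\theta^*)\le\one^\top r^*+\rho\tau\le G^*+\rho\tau .
\end{equation}
At $\tau=\tau_0$, the bound on $\tau_0$ gives the sharper estimate
\begin{equation}\label{last}
H_{\tau_0}(\theta^*)\le\one^\top r^*+\rho\tau_0\le G^*+2\eta\rho .
\end{equation}

\medskip\noindent
{\bf The correct branch.}
Whenever the algorithm branches on $i$, follow the least $k\ge0$ with $w_i^*\ge\frac12-k\Delta$, and a cut that contains $\theta^*$. Such a cut exists by \eqref{cut}. Then $\theta^*\in K$ at all times. We analyze this branch without the pruning rule and show that the rule never removes it. Each phase ends, because an index enters $A$ at most once.

Fix a phase and let $L=\{i:w_i^*<\frac12\}$. By \eqref{star}, $|L|\le4\rho$. If the algorithm branches on $i\notin L$, then $k=0$, and after the cut
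\begin{equation}\label{high}
w_i\ge\tfrac12-\Delta\ge\tfrac14\quad\text{on }K.
\end{equation}
If it branches on $i\in L$, then $k\ge1$ and $w_i^*<\frac12-(k-1)\Delta$. After the cut,
\begin{equation}\label{low}
w_i\ge\tfrac12-(k+1)\Delta>w_i^*-2\Delta\quad\text{on }K.
\end{equation}
In this case also $k\Delta\le1-w_i^*\le2(1-w_i^*)^2$. By \eqref{star}, the $k$'s of the phase sum to at most $2\rho/\Delta$.

Let $\theta$ be the final point of the phase. By the stopping rule, \eqref{high} and \eqref{low},
\begin{equation}\label{end}
w_i(\theta)_-=0\quad(i\notin L),\qquad w_i(\theta)_-\le(w_i^*)_-+2\Delta\quad(i\in L).
\end{equation}
For $i\in L$ we have $(w_i^*)_-+2\Delta\le(w_i^*)_-+\frac12\le1-w_i^*$. Hence $\|w(\theta)_-\|^2\le\rho$. Using \eqref{HG} and $\delta\le\rho$, at the end of the phase
\begin{equation}\label{endphase}
\min_KH_\tau^+\ge H_\tau(\theta)-\frac\tau2\big(\|w(\theta)_-\|^2+\delta\big)\ge G^*-\rho\tau .
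\end{equation}

\medskip\noindent
{\bf The number of cuts.}
At the start of every phase,
\begin{equation}\label{start}
\min_KH_\tau^+\ge G^*-\tfrac52\rho\tau .
\end{equation}
Indeed, in the first phase $\tau\ge1\ge c$ and $r\ge0$. So $w\ge0$ and $H^+_\tau=H_\tau\ge G^*$. In later phases, \eqref{start} follows from \eqref{endphase} and \eqref{half} at scale $2\tau$.

Since $\theta^*\in K$, \eqref{star} gives $\min_KH_\tau^+\le G^*+\rho\tau$ throughout the phase. Therefore $\min_K\Phi_\tau$, which never decreases during the phase, increases in total by at most $\frac2\tau\cdot\frac72\rho\tau=7\rho$.

Consider a cut on $i\notin L$. Let $v=\min_K\Phi_\tau$ before the cut, let $\theta$ be the current point, and let $\theta'\in K$ be any point that survives the cut. Each $(w_j)_+$ is convex and nonnegative, so
\[
v\le\Phi_\tau\Big(\frac{\theta+\theta'}2\Big)
\le\Big\|\frac{w(\theta)_++w(\theta')_+}2\Big\|^2
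=\frac{\Phi_\tau(\theta)+\Phi_\tau(\theta')}2-\frac{\|w(\theta)_+-w(\theta')_+\|^2}4 .
\]
Here $w_i(\theta)_+=0$, $w_i(\theta')\ge\frac14$ and $\Phi_\tau(\theta)\le v+\delta$. It follows that
\[
\Phi_\tau(\theta')\ge v-\delta+\tfrac1{32}\ge v+\tfrac1{64}.
\]
So the phase has at most $448\rho$ cuts outside $L$ and at most $4\rho$ inside $L$. The correct branch is never pruned.

\medskip\noindent
{\bf Accuracy.}
Let $\theta$ be the point recorded on this branch. In the last phase, $\tau=\tau_0$ and $\Delta=\eta$. By \eqref{end}, $\|w(\theta)_-\|\le\|w^*_-\|+4\eta\sqrt\rho$. Since $\|w^*_-\|\le\sqrt\rho$ and $\eta\le\frac14$,
\[
\|w(\theta)_-\|^2\le\|w^*_-\|^2+12\eta\rho .
\]
If $\tau_0\ge1$, both negative parts vanish. So in all cases $\frac{\tau_0}2(\|w(\theta)_-\|^2-\|w^*_-\|^2)\le6\eta\rho$. Also $\Phi_{\tau_0}(\theta)\le\Phi_{\tau_0}(\theta^*)+\eta/\tau_0$. By \eqref{HG} and \eqref{last},
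\[
G(\theta)\le H_{\tau_0}(\theta)\le H_{\tau_0}(\theta^*)+\eta/2+6\eta\rho\le G^*+9\eta\rho .
\]
The final comparison loses at most $\eta\rho$ in $G$. Hence $G(\hat\theta)\le G^*+\varepsilon\rho$.

\medskip\noindent
{\bf Running time.}
Let $T=\lfloor452\rho\rfloor$ and $B=\lfloor2\rho/\Delta\rfloor$. Within a phase, a node of the search tree is a sequence of at most $T$ pairs $(k,\pm)$ whose $k$'s sum to at most $B$. The number of such sequences is at most
\[
(T+1)2^T\binom{T+B}{T}\le\big(4e(1+1/\Delta)\big)^T .
\]
This is $(2/\varepsilon)^{O(\rho)}$ in the last phase, and $2^{O(\rho)}$ in each of the $J\le\lceil\log_2(1/\eta)\rceil$ earlier phases. The product is $(2/\varepsilon)^{O(\rho)}$. There are $O(n^2/\varepsilon^2)$ pairs $(c,\tau_0)$, and each branch has at most $(J+1)T$ cuts.

It remains to compute the cuts. Write $w_i=\psi(z_i)$, where $\psi$ is convex on the rational interval $I=z_i(\Theta)$. Find $z^\circ\in I$ with $\psi(z^\circ)\le\min_I\psi+\Delta/8$. An approximate evaluation certifies either $\psi(z^\circ)\ge t-7\Delta/8$ or $\psi(z^\circ)\le t-3\Delta/4$. In the first case, take both cuts to be the whole space.

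In the second case, treat each side of $z^\circ$ separately. At the endpoint of $I$ on that side, we can certify either $\psi<t$ or $\psi>t-\Delta/4$. If $\psi<t$, take the empty cut. Otherwise, bisection finds a rational $u$ on that side with $t-\Delta/2\le\psi(u)<t$, which we take as the threshold. By convexity, $\psi<t$ between $z^\circ$ and $u$, and $\psi\ge\psi(u)$ beyond $u$. Thus \eqref{cut} holds, and each step takes polynomial time.
\bbox

\subsection{Proof of Theorem \ref{t3}}

A Label Cover instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U,\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem of \citet{mr}. For every fixed $\delta>0$, a 3SAT formula with $N$ clauses can be mapped in polynomial time to a Label Cover instance of size $N^{1+o(1)}$, with alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.

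Let $\sigma\in(0,1/6)$ be a small constant, chosen at the end in terms of $\xi$ and $\Lambda$.

\medskip\noindent
{\bf A gadget for the loss.}
A nonconstant convex function is unbounded on at least one side. After a reflection, assume that $\phi(z)\to\infty$ as $z\to+\infty$. Choose a rational $z^{(1)}$ that lies to the right of a point with smaller loss. Scaling $\phi$ does not affect ratios, so assume $\phi(z^{(1)})=1$. Then $\phi\ge1$ on $[z^{(1)},\infty)$, and there is a rational $z^{(0)}<z^{(1)}$ with $\phi(z^{(0)})<\sigma$.

We claim that there is a finite list $Z$ of rationals such that
\begin{equation}\label{Z}
\text{$Z$ has mean $z^{(0)}$},\qquad \phi\le1\text{ on }Z,\qquad \text{$\phi$ has mean at least $1-\sigma$ on $Z$}.
\end{equation}
If $\phi$ is also unbounded at $-\infty$, choose a rational $z^{(2)}<z^{(0)}$ with $1-\sigma\le\phi(z^{(2)})\le1$. Mix copies of $z^{(1)}$ and $z^{(2)}$ so that the mean is $z^{(0)}$. Otherwise $\phi$ is nondecreasing. Take an integer $\ell\ge1/\sigma$, and use $\ell-1$ copies of $z^{(1)}$ and the point $\ell z^{(0)}-(\ell-1)z^{(1)}$. This proves the claim.

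Let $s_Z^2$ be the variance of $Z$, and let $L_\phi$ be a Lipschitz constant of $\phi$ on the convex hull of $Z$. Choose $\delta$ with $L_\phi s_Z\sqrt\delta\le\sigma$.

\medskip\noindent
{\bf The polytope.}
Let $P$ consist of all families $\mu$ of probability vectors $\mu_u$ on $\Sigma_U$ and $\mu_v$ on $\Sigma_V$ with
\[
\mu_v(b)=\sum_{a:\pi_e(a)=b}\mu_u(a)\qquad\text{for all }e=(u,v)\in E,\ b\in\Sigma_V .
\]
If $P$ is empty, the formula is unsatisfiable, and linear programming detects this. So assume $P\ne\emptyset$. For each edge $e=(u,v)$ and each assignment $g$ of entries of $Z$ to the labels in $\Sigma_V$, define the linear form
\[
z_{e,g}(\mu)=\sum_b\mu_v(b)g(b).
\]
There are $m=|E||Z|^{|\Sigma_V|}\le N^{1+o(1)}$ forms. On $P$, each has loss in $[0,1]$. Let
\[
R(\mu)=\E_{e,g}\,\phi(z_{e,g}(\mu)),
\]
where $e$ and $g$ are uniform. If the formula is satisfiable, the point masses of a satisfying labeling give $\mu\in P$. At this point $z_{e,g}$ is uniform on $Z$, so $R(\mu)\ge1-\sigma$.

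Suppose that the formula is unsatisfiable, and take any $\mu\in P$. Label all vertices independently according to $\mu$. The edge $(u,v)$ is satisfied with probability $\sum_a\mu_u(a)\mu_v(\pi_e(a))=\|\mu_v\|^2$. Hence $\E_e\|\mu_v\|^2\le\delta$. The values $g(b)$ are independent with mean $z^{(0)}$, so
\begin{equation}\label{collision}
\E_{e,g}\big(z_{e,g}(\mu)-z^{(0)}\big)^2=s_Z^2\,\E_e\|\mu_v\|^2\le s_Z^2\delta .
\end{equation}
Therefore $R(\mu)\le\phi(z^{(0)})+L_\phi s_Z\sqrt\delta\le2\sigma$.

\medskip\noindent
{\bf The SVP instance.}
Let $p$ be as in \eqref{p}. From $\lambda^2=4\bar\nu(1+\bar\nu)$ and $(1+2\bar\nu)^2=1+\lambda^2$, we get
\begin{equation}\label{facts}
p(1+\bar\nu)\le\bar\nu,\qquad \lambda\sqrt p\le2\bar\nu,\qquad pn\ge\frac{\rho}{4(1+\Lambda)} .
\end{equation}
Write $P=\{h_j\le0,\ j=1,\dots,m'\}$ with affine $h_j$ and $m'=O(m)$. Choose $n$ so that $\sigma pn\ge m+m'$. By \eqref{facts}, we can take $n=\poly(N)$ in case (i), and $n=\exp(O(m^{1/(1+\gamma)}))=2^{o(N)}$ in case (ii). Set
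\[
k=m\lfloor pn/m\rfloor\in[(1-\sigma)pn,\ pn].
\]
Let $\Theta=P$. The sample has $k/m$ copies of each form $z_{e,g}$ and $n-k$ copies of the constant $z^{(1)}$.

If the formula is satisfiable, the point above gives $r\in[0,1]^n$ with $\|\one-r\|^2\le\|\one-r\|_1\le\sigma pn$. Hence
\begin{equation}\label{yes}
\OPT\le1+\lambda\|\one-r\|/\sqrt n\le1+2\sqrt\sigma\,\bar\nu .
\end{equation}

If it is unsatisfiable, let $t=k/n$ and $\nu'=f(t)$. By concavity, $(1-\sigma)\bar\nu\le\nu'\le\bar\nu$. Give weight $q_i=-\nu'/k$ to the first $k$ samples and $q_i=(1+\nu')/(n-k)$ to the rest. The entries of $nq-\one$ are $-\lambda\sqrt{(1-t)/t}$ and $\lambda\sqrt{t/(1-t)}$, respectively, so $q\in\cQ_\rho$. For every $\mu\in P$,
\begin{equation}\label{no}
F(r(\mu))\ge q^\top r(\mu)=1+\nu'(1-R(\mu))\ge1+(1-3\sigma)\bar\nu .
\end{equation}

\medskip\noindent
{\bf Removing the constraints.}
Suppose that $\phi$ is monotone, and hence nondecreasing after our reflection. Take $\Theta=\R^d$, and replace $m'$ of the constant samples by the forms $z^{(0)}+Wh_j(\theta)$, where $W$ is large. On $P$, these samples have losses in $[0,1]$. In the satisfiable case we now have $\|\one-r\|_1\le2\sigma pn$, so $\OPT\le1+3\sqrt\sigma\,\bar\nu$.

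In the unsatisfiable case, consider any $\theta$ with $F(r(\theta))\le1+\bar\nu$. Every loss is then at most $n(1+\bar\nu)$. Since $\phi$ grows at least linearly beyond $z^{(1)}$, we get $h_j(\theta)\le O(n/W)$ for all $j$. The bound of \citet{hoffman}, applied to the nonempty rational polytope $P$, gives
\[
\mathrm{dist}(\theta,P)\le2^{\poly(N)}\max_jh_j(\theta)_+ .
\]
The forms $z_{e,g}$ have bounded norm and $\phi$ is locally Lipschitz. So a suitable $W=n2^{\poly(N)}$ ensures $R(\theta)\le3\sigma$. The replaced samples have nonnegative losses. By \eqref{facts}, they lower $q^\top r$ by at most
\[
\frac{m'(1+\bar\nu)}{n-k}\le2\sigma p(1+\bar\nu)\le2\sigma\bar\nu .
\]
As in \eqref{no}, we conclude that $\OPT\ge1+(1-6\sigma)\bar\nu$.

\medskip\noindent
{\bf Conclusion.}
In both versions, on a satisfiable formula the assumed algorithm returns a value of at most
\[
\big(1+(1-\xi)\bar\nu\big)\big(1+3\sqrt\sigma\,\bar\nu\big)\le1+\big(1-\xi+3\sqrt\sigma(1+\Lambda)\big)\bar\nu .
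\]
For small $\sigma$, this is at most $1+(1-2\xi/3)\bar\nu$, while on an unsatisfiable formula every value is at least $1+(1-\xi/3)\bar\nu$. The gap is $\Omega(1/n)$, so evaluating $F$ decides the formula in time $\poly(n,N)$. This is polynomial in case (i) and $2^{o(N)}$ in case (ii).
\bbox

\subsection{Proof of Theorem \ref{t4}}

Set $k=1$ for (i) and $k=\lfloor\rho/4\rfloor$ for (ii). In both cases $2k\le n$. Let $r^\circ$ have $k$ zeros followed by $n-k$ ones. The function $nF$ is smooth near $r^\circ$. Its gradient there equals $-\omega_-$ on the first $k$ coordinates and $\omega_+$ on the others, where
\[
\omega_-=\sqrt{\frac{\rho(n-k)}{nk}}-1>0,\qquad \omega_+=1+\sqrt{\frac{\rho k}{n(n-k)}} .
\]

Take a 3SAT formula with $N$ variables and three literals in each clause. Pad the variables and arrange them in $k$ blocks of length $B=\lceil N/k\rceil$. The polytope $\Theta$ has coordinates $u_{ij},v_{ijl}\in[0,1]$, where $i\le k$, $j\le B$ and $j<l\le B$. We impose $v_{ijl}\ge u_{ij}+u_{il}-1$. We also require that the literals of each clause, read as $u_{ij}$ or $1-u_{ij}$, sum to at least $1$. The point with all coordinates $\frac12$ is feasible. Define the linear forms
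\[
x_i=\sum_j4^{-j}u_{ij},\qquad y_i=\sum_j16^{-j}u_{ij}+2\sum_{j<l}4^{-j-l}v_{ijl},
\]
which take values in $[0,1]$, and let $\Gamma=\sum_i(y_i-x_i^2)$.

For $s,t\in[0,1]$, we have $\max\{0,s+t-1\}-st\ge-s(1-s)$, as one checks separately for $t\le1-s$ and $t>1-s$. Hence
\[
y_i-x_i^2\ge\sum_ju_{ij}(1-u_{ij})\Big(16^{-j}-2\sum_{l>j}4^{-j-l}\Big)\ge\frac13\sum_j16^{-j}u_{ij}(1-u_{ij}).
\]
A satisfying assignment, with $v_{ijl}=u_{ij}u_{il}$, gives $\Gamma=0$. If the formula is unsatisfiable, every feasible point has some $u_{ij}\in[\frac13,\frac23]$. Otherwise each clause would have a literal above $\frac23$, and rounding would satisfy the formula. So in this case
\[
\Gamma\ge\tfrac2{27}16^{-B}\ge\Gamma_0:=16^{-B-1}\quad\text{on }\Theta .
\]

Let $h>0$ be small, and let $\kappa$ be a rational within $h^2$ of $\omega_-/(2\omega_+)$. Take the squared losses
\[
r_i=(hx_i)^2,\qquad r_{k+i}=(1+\kappa h^2y_i)^2\qquad(i\le k),
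\]
and let the remaining losses equal $1$. Taylor's theorem at $r^\circ$ gives, uniformly on $\Theta$,
\[
\big|nF(r)-nF(r^\circ)-\omega_-h^2\Gamma\big|\le Ch^4,
\]
where $C$ depends only on $n$ and $\rho$. Choose $h=4^{-B-B_0}$, with a constant $B_0=B_0(n,\rho)$ so large that this estimate applies, all losses are at most $2$, and $Ch^2\le\omega_-\Gamma_0/4$. Then $n(\OPT-F(r^\circ))$ is at most $\omega_-h^2\Gamma_0/4$ in the satisfiable case, and at least $3\omega_-h^2\Gamma_0/4$ otherwise.

The instance has length $\poly(N)$, and the gap is $2^{-8B}$ times a positive constant that depends only on $n$ and $\rho$. So an accuracy parameter $\varepsilon$ of this order decides the formula. This proves (i). In (ii), $\rho\le8k$, so $\rho B\le8(N+k)$ and $(1/\varepsilon)^{c\rho}=O(2^{64cN})$. This contradicts ETH when $64c<c_0$.
\bbox

\subsection{Proof of Proposition \ref{p5}}

Use the polytope $P$ and the forms $z_{e,g}$ from the proof of Theorem~\ref{t3}, with $\phi(z)=z^2$, $Z=(-1,1)$ and $\delta=\xi$. Then $R$ is the mean squared error of a linear predictor on a data set of polynomial size. As in \eqref{collision}, $R(\mu)=\E_e\|\mu_v\|^2$. It attains the value $1$ if the formula is satisfiable, and it is at most $\xi$ on $P$ otherwise.

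Choose $q\in\cQ$ with $\one^\top q_-=\nu(\cQ)$. Set $r_i=R$ when $q_i<0$, and $r_i=1$ otherwise. In the satisfiable case some $\mu$ has $r(\mu)=\one$, where $F_\cQ=1$. In the unsatisfiable case every $\mu\in P$ has
\[
F_\cQ(r(\mu))\ge q^\top r(\mu)=1+\nu(\cQ)\big(1-R(\mu)\big)\ge1+(1-\xi)\nu(\cQ).
\]
\bbox

\end{document}
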